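# Minimax Estimation and Adequacy Testing in Factor Augmented Quantile Regression over a Set of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor augmented quantile regression conditions on factors that can be recovered from $d$ series only up to an error of order $d^{-1/2}$. We show that the cost of this error is decided by the geometry of the set $\mathcal T$ of quantile levels at which the model holds. For an $s$-sparse idiosyncratic coefficient common to these levels, the minimax rate from $n$ observations is
$$\sqrt{\frac{s\log d}{n}}+\min_{t\in\mathcal T}\mathbb E\operatorname{dist}\Big(t+\frac{\xi}{\sqrt d},\ \mathcal T\Big),\qquad \xi\sim N(0,1),$$
up to a constant factor and a constant rescaling of $\xi$. Thus the rate with observed factors requires $d\gtrsim n/(s\log d)$ at finitely many levels, but only $d\gtrsim\log n$ on any fixed interval of levels. The upper bound is attained in polynomial time, assuming that the panel has two groups with mean independent idiosyncratic errors. The lower bound comes from two models whose observable laws coincide. The same quantity governs the adequacy test of the factor model, for which we give a valid bootstrap with rate optimal power.

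## 1 Introduction

Large macroeconomic panels combine strongly correlated predictors with heavy-tailed responses. For such data, Wei et al. [1] proposed factor augmented quantile regression (FAQR), a quantile version of the model of Fan, Lou and Yu [2]. The covariates are split into common factors $f$ and idiosyncratic components $u$, and a conditional quantile of the response is linear in both. One wants to estimate the sparse coefficient of $u$, and to test whether it vanishes, so that the factors alone are adequate. Wei et al. state an $\ell_2$ bound of order $s^{3/2}\sqrt{\log d\log n/n}$. They also propose a maximum-score test, and note that their expansion is too weak to calibrate it.

Both questions depend on what is lost because $f$ is unobserved, and the literature treats this loss in two ways. The first makes it negligible by taking $d$ large. Bai and Ng [3] require $\sqrt n/d\to0$ for mean regression, and Ando and Tsay [4] use estimated factors in quantile regression. The adequacy test of Beyhum and Striaukas [5] for mean regression also needs $\sqrt n/d\to0$, up to logarithms. Bootstrap and split-panel jackknife corrections allow $\sqrt n/d$ to have a finite limit [6, 7].

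The second way treats the loss as measurement error. Schennach [8] and Wei and Carroll [9] study quantile regression with a mismeasured covariate. Evdokimov and Zeleneev [10] correct differentiable moment conditions to any fixed order. These methods take the measurement error to be uninformative about the response given the true regressors. FAQR lacks this property. Its factor error is an average of $u$, and a quantile restriction lets $u$ affect the response at every other level.

We therefore impose the model on an arbitrary closed set $\mathcal T$ of levels. The factor error moves a fitted quantile from its nominal level $t$ to a random level about $d^{-1/2}$ away. This is harmless if the new level also lies in $\mathcal T$. Otherwise the damage is proportional to its distance from $\mathcal T$. Our contributions make this precise.

1. **Minimax rate.** We give upper and lower bounds of the form in the abstract for every $\mathcal T$. They show an exponential gap between finite sets and intervals in the number of series required.
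2. **Exact non-identification.** For every $\mathcal T$, we construct an adequate factor model with exactly the same observable law as a model with an idiosyncratic effect of the critical size.
3. **Adequacy test.** We give a bootstrap test that needs no density estimate and has asymptotically exact size whenever the cost of the latent factors is $o(\sqrt{\log d/n})$. We also bound the minimax detection radius from both sides.

Section 2 gives the model and the estimator, Section 3 the rates, and Section 4 the test. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. Let $\|W\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(W^2/c^2)\le2\}$; for a vector, take the supremum over unit linear forms. The variable $\xi$ is standard normal with distribution function $\Phi$, and $\phi_v$ is the $N(0,v^2)$ density. Positive constants $c,C$ may change between lines and depend only on $M,\tau_0,K,\underline g$ below. Throughout, $h=d^{-1/2}$.

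## 2 Factor Augmented Quantile Model over a Set of Levels

### 2.1 The Model

Fix $\tau_0\in(0,1/2)$. Let $\mathcal T\subset[\tau_0,1-\tau_0]$ be nonempty and closed; it may depend on $n$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$X=Bf+u,\qquad Q_\tau(Y\mid f,u)=a^*(\tau)+f^\top\gamma^*(\tau)+u^\top\beta^*\quad(\tau\in\mathcal T).\tag{1}$$
The number $M$ of factors is fixed and known. The loadings and all distributions are unknown.

For one level, (1) is the model of [1] with an intercept. For several levels, $\beta^*$ is shared, as in composite quantile regression [11]. Restrictions on an arbitrary set of levels are studied by Masten and Poirier [12] under the name $\mathcal T$-independence.

Define
$$\kappa_t(v)=\mathbb E\operatorname{dist}(t+v\xi,\mathcal T),\qquad \kappa(\mathcal T,v)=\min_{t\in\mathcal T}\kappa_t(v).$$
For $t\in\mathcal T$ and $v\le v'$ we have $\phi_v\le(v'/v)\phi_{v'}$, and
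$$\kappa_t(v)\le v,\qquad \kappa_t(v)\le (v'/v)\,\kappa_t(v').\tag{2}$$

### 2.2 Estimation

The series are divided into two known groups $\mathcal G_1,\mathcal G_2$, each of size at least $d/3$. Write $X^{(k)},u^{(k)},B_k$ for the corresponding blocks, and $k'=3-k$. The observations are divided into three equal parts.

#### 2.2.1 Factor Estimation

From the first part, compute $\widehat\Sigma_X$, the average of $X_iX_i^\top$. Let $\widetilde B$ be $\sqrt d$ times the matrix of its $M$ leading eigenvectors. Each group gives its own factor estimate,
$$\widehat f^{(k)}=W_k^\top X^{(k)},\qquad W_k=\widetilde B_k(\widetilde B_k^\top\widetilde B_k)^{-1}.$$
Following the instrumental variable idea of Madansky [13], for $j\in\mathcal G_k$ let $\widehat b_j$ solve
$$\sum_{i\in\text{second part}}\widehat f_i^{(k')}\big(X_{ij}-\widehat b_j^\top\widehat f_i^{(k)}\big)=0,$$
and put $\widehat u_j=X_j-\widehat b_j^\top\widehat f^{(k)}$. Let $\widehat B$ have rows $\widehat b_j^\top$.

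#### 2.2.2 Convolution-type Smoothed Scores

Fix $t\in\mathcal T$. For $\theta=(a,\gamma,\beta)$, define
$$q_k(\theta)=a+\gamma^\top\widehat f^{(k)}+\beta^\top(X-\widehat B\widehat f^{(k)}),\qquad \psi_k(\theta)=\Phi\Big(\frac{q_k(\theta)-Y}{h}\Big)-t.$$
This is the smoothed quantile score of [14], with bandwidth matched to the factor error. The score vector $S(\theta)\in\mathbb R^{1+M+d}$ has first block $\psi_1(\theta)(1,\widehat f^{(1)})$. Its $\beta$-block has entries
$$S_j(\theta)=\psi_{k'}(\theta)\,\widehat u_j,\qquad j\in\mathcal G_k.$$
Each idiosyncratic component is thus paired with a quantile fitted with the other group's factor estimate.

#### 2.2.3 Implementation via Iterative Hard Thresholding

We use hard thresholding with an enlarged support, as in [15]. Take a step size $\nu$ and an integer $L\ge2$, and put
$$m=Ls,\qquad r=\sqrt{m\log d/n},\qquad N=\lceil(\log r)^2\rceil.$$
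From the third part take disjoint batches of sizes $n_\ell=\lfloor n/\{6(N-\ell+1)^2\}\rfloor$, $\ell=1,\dots,N$. Let $\bar S_\ell$ be the average score in batch $\ell$. Starting at $\theta^0=0$, set
$$\theta^\ell=\mathrm{HT}\{\theta^{\ell-1}-\nu\bar S_\ell(\theta^{\ell-1})\},$$
where $\mathrm{HT}$ keeps $(a,\gamma)$ and the $m$ entries of $\beta$ largest in absolute value. The estimator $\widehat\beta$ is the $\beta$-block of $\theta^N$.

#### 2.2.4 Choice of $t$

Choose $t\in\mathcal T$ to minimize $\kappa_t(C_0h)$, with $C_0$ as in Theorem 1. For an interval, this is its midpoint.

## 3 Asymptotic Properties

Fix a constant $K\ge2$ and a positive nonincreasing function $\underline g$ on $[0,\infty)$.

**Assumption 1 (Factor model).**

(a) $\mathbb Ef=0$, $\operatorname{Cov}(f)=I_M$, $\|(f,u)\|_{\psi_2}\le K$ and $\lambda_{\min}\{\operatorname{Cov}(u)\}\ge1/K$.

(b) The entries of $B$ are bounded by $K$, and $\lambda_{\min}(B_k^\top B_k)\ge d/K$ for $k=1,2$.

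(c) $\mathbb E(u^{(k)}\mid f,u^{(k')})=0$ for $k=1,2$.

**Assumption 2 (Sparsity).** $\|\beta^*\|_0\le s$, and $|a^*(\tau)|+\|\gamma^*(\tau)\|+\|\beta^*\|+\|B^\top\beta^*\|\le K$ for $\tau\in\mathcal T$.

**Assumption 3 (Conditional density).** The response has a conditional density $g(\cdot\mid f,u)\le K$. For all $\tau\in\mathcal T$, its quantile $Q_\tau$ is given by (1), and $g(Q_\tau+x\mid f,u)\ge\underline g(|x|)$ for all $x$.

Assumptions 1(a) and 1(b) are the usual strong factor conditions, imposed on each group. Assumption 1(c) is additional to those of [1]. It holds for every split when $f,u_1,\dots,u_d$ are independent and centered. It also allows correlation within groups and volatility shared between them. Assumption 3 requires no moments and no continuity. It covers heteroscedastic normal, Student and Cauchy errors with scales bounded above and below.

Let $\mathcal P$ be the class of models satisfying these assumptions, and $\mathcal P_0$ its subclass with $\beta^*=0$. By enlarging the class, we take $K$ sufficiently large in terms of $(M,\tau_0)$, and $\underline g(x)\le\tau_0e^{-x}/4$. All limits are taken with
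$$n,d\to\infty,\qquad 1\le s\le\sqrt d,\qquad s\log d/n\to0.$$
In particular, $d$ may grow arbitrarily slowly.

**Theorem 1 (Upper bound).** *There are constants $\nu,L,C_0,C$, not depending on $\mathcal T$, such that with $\kappa_+=\kappa(\mathcal T,C_0h)$,*
$$\sup_{\mathcal P}\ \mathbb P\Big\{\|\widehat\beta-\beta^*\|>C\big(\sqrt{s\log d/n}+\kappa_+\big)\Big\}\to0.$$

**Theorem 2 (Lower bound).** *There are constants $c_0,c$, not depending on $\mathcal T$, such that the following hold for large $n$, with $\kappa_-=\kappa(\mathcal T,c_0h)$.*

*(a) There are a law of $(f,u)$, a loading matrix and an index $j$ with this property. For every $0<\rho\le c\kappa_-$, the model $Y=f_1+\rho u_j+\varepsilon$, with independent logistic $\varepsilon$, belongs to $\mathcal P$ and gives exactly the same law of $(X,Y)$ as some model in $\mathcal P_0$.*

*(b) Every estimator $\widetilde\beta$ satisfies*
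$$\sup_{\mathcal P}\ \mathbb P\Big\{\|\widetilde\beta-\beta^*\|\ge c\big(\sqrt{s\log d/n}+\kappa_-\big)\Big\}\ge\frac12.$$

**Corollary 1.** *Let $J\ge2$ with $\log J=o(d)$. Both $\kappa_-$ and $\kappa_+$ have the following orders.*

| Set of levels | Cost of the latent factors |
|---|---|
| A bounded number of levels | $d^{-1/2}$ |
| $J$ equally spaced levels spanning a fixed interval | $\min(d^{-1/2},\,1/J)$ |
| The best set of at most $J$ levels | $d^{-1/2}/J$ |
| An interval of half-width $\Delta$ | between $c\,d^{-1/2}e^{-Cd\Delta^2}$ and $C\,d^{-1/2}e^{-cd\Delta^2}$ |

*For a bounded number of levels, the oracle rate $\sqrt{s\log d/n}$ is attainable if and only if $n=O(sd\log d)$. For a fixed interval, it is attainable if $d\ge C_\Delta\log n$ and unattainable if $d\le c_\Delta\log n$.*

**Remark 3.1.** An equally spaced grid does not improve on one level until it has more than order $\sqrt d$ points. The estimator evaluates scores at a single level for every $\mathcal T$. The gain comes from the validity of the model at neighboring levels.

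**Remark 3.2.** The lower bounds for one level and for a fixed interval persist if the density is required to be Lipschitz, as in [1]; see the end of Section S2. Hence an oracle-type bound at one level needs a lower bound on the growth of $d$ under that condition too.

## 4 Adequacy Test of Factor Model

We test
$$H_0:\beta^*=0\quad\text{versus}\quad H_1:\beta^*\ne0.$$
The null says that the factors are adequate at the levels in $\mathcal T$. It allows $u$ to affect all other quantiles, for instance the tails.

As in [1, 16], we use a maximum of marginal scores. Split the third part of the sample into halves of size $n_1=n/6$. On the first half, let $(\widehat a,\widehat\gamma)$ minimize
$$\sum_i\ell_h\big(Y_i-a-\gamma^\top\widehat f_i^{(1)}\big),\qquad \ell_h(x)=\mathbb E\big[(x+h\xi)\{t-\mathbb I(x+h\xi<0)\}\big].$$
On the second half, let $S_i\in\mathbb R^d$ be the $\beta$-block of the score at $\widehat\theta_0=(\widehat a,\widehat\gamma,0)$, and let $\bar S$ be the average of the $S_i$. The statistic is $T_n=\sqrt{n_1}\|\bar S\|_\infty$.

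**Multiplier Bootstrap.** Draw independent standard normal variables $\xi_i$. Let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|n_1^{-1/2}\sum_i\xi_i(S_i-\bar S)\|_\infty$. Reject when $T_n>\widehat c_\alpha$.

**Theorem 3.** *Fix $\alpha\in(0,1)$, take $C_0$ large enough, and suppose $\log^7(dn)/n\to0$.*

*(a) If $\kappa_+=o(\sqrt{\log d/n})$, then $\sup_{\mathcal P_0}|\mathbb P(T_n>\widehat c_\alpha)-\alpha|\to0$.*

*(b) $\mathbb P(T_n>\widehat c_\alpha)\to1$ uniformly over models in $\mathcal P$ with $\|\beta^*\|\ge C(\sqrt{s\log d/n}+\kappa_+)$.*

*(c) Let $s$ be fixed and $\kappa_+$ arbitrary. The test that rejects when $\|\bar S\|_\infty>C(\sqrt{\log d/n}+\kappa_+)$ has both maximal errors tending to zero against $\|\beta^*\|\ge C_s(\sqrt{\log d/n}+\kappa_+)$. Against $\|\beta^*\|\ge c(\sqrt{\log d/n}+\kappa_-)$, the two maximal errors of any test sum to at least $1-o(1)$.*

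At one level, the bootstrap is therefore valid with rate optimal power when $n=o(d\log d)$. If $n/(d\log d)\to\infty$, no valid test has such power. On a fixed interval, the corresponding conditions are $d\ge C_\Delta\log n$ and $d\le c_\Delta\log n$.

## 5 Discussion

The number of series needed to use latent factors in quantile regression depends on where the model is assumed to hold. It ranges from nearly linear in $n$ to logarithmic in $n$, and one geometric quantity describes the whole range.

The constants $c_0$ and $C_0$ are not matched, so for intervals we obtain the order of the exponent but not its constant. The tuning constants depend on the class, and the procedures have not been studied numerically. Unknown groups, serial dependence, and estimation of a coefficient $\beta^*(\tau)$ that varies over $\mathcal T$ are not covered.

# Supplementary Materials

Put
$$\epsilon=\sqrt{\log d/n},\qquad\bar\epsilon=(\log d)^{1/4}/\sqrt n,\qquad\omega=\sqrt m\,(h+\epsilon).$$
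Then $n^{-1/2}\ll\bar\epsilon\ll\epsilon\le r\le\omega\to0$. We take $n$ large. All bounds are uniform over the model, $\mathcal T$ and $t\in\mathcal T$.

## S1 Proof of Theorem 1

We begin with four lemmas.

**Lemma 1.** *Let $\eta_k=W_k^\top u^{(k)}$. With probability tending to one over the first two parts, there are matrices $H,H_1,H_2$ and vectors $\zeta_j$ such that*
$$\widehat f^{(k)}=H_kf+\eta_k,\qquad \widehat u_j=u_j-\widehat b_j^\top\eta_k+\zeta_j^\top f\quad(j\in\mathcal G_k),\tag{S.1}$$
*and*
$$\|H\|+\|H^{-1}\|+\max_j\|\widehat b_j\|\le C,\quad\|W_k\|\le Ch,\quad\|H_k-H\|\le C(\bar\epsilon+h^2),\quad\max_j\|\zeta_j\|\le C\epsilon.$$

*Proof.* The entries of $X$ have bounded fourth moments, so $\mathbb E\|\widehat\Sigma_X-\mathbb EXX^\top\|_F^2\le Cd^2/n$. Also $\|\mathbb EXX^\top-BB^\top\|\le C$. Hence $\|\widehat\Sigma_X-BB^\top\|\le Cd(\bar\epsilon+h^2)$ with probability tending to one.

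Put $H=h^2\widetilde B^\top B$ and $B^\perp=B-\widetilde BH$, the part of $B$ orthogonal to the leading eigenvectors. Weyl's inequality gives
$$\|B^\perp B^\top\|\le\lambda_{M+1}(\widehat\Sigma_X)+\|\widehat\Sigma_X-BB^\top\|\le2\|\widehat\Sigma_X-BB^\top\|,$$
so $\|B^\perp\|\le C\sqrt d(\bar\epsilon+h^2)$. Since $H^\top H=h^2(B^\top B-B^{\perp\top}B^\perp)$, both $H$ and $H^{-1}$ are bounded. Thus $\widetilde B_k=(B_k-B_k^\perp)H^{-1}$ has singular values at least $c\sqrt d$. This gives the bounds on $W_k$ and on $H_k=W_k^\top B_k=H+W_k^\top B_k^\perp$.

Let $b_j^\top$ be row $j$ of $B$, and $b_j^\circ=H_k^{-\top}b_j$ for $j\in\mathcal G_k$. With $\mathbb E_n$ the average over the second part,
$$\widehat b_j-b_j^\circ=\big(\mathbb E_n\widehat f^{(k')}\widehat f^{(k)\top}\big)^{-1}\,\mathbb E_n\widehat f^{(k')}(u_j-b_j^{\circ\top}\eta_k).$$
By Assumption 1(c), the two averages have means $H_{k'}H_k^\top$ and zero. Bernstein's inequality and a union bound give $\max_j\|\widehat b_j-b_j^\circ\|\le C\epsilon$. Take $\zeta_j=b_j-H_k^\top\widehat b_j$. ∎

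From now on we condition on the first two parts, on this event. Define
$$z=(1,Hf,u),\quad\theta^*=(a^*(t),H^{-\top}\gamma^*(t),\beta^*),\quad\delta=\theta-\theta^*,\quad V_k=q_k(\theta)-Q_t.$$
Then $Q_t=z^\top\theta^*$, $\|z\|_{\psi_2}\le C$ and $\mathbb Ezz^\top\succeq cI$. Let $\mu(\theta)=\mathbb ES(\theta)$, with $\beta$-block $\mu_\beta(\theta)$. Let $\mathcal V$ be the set of unit vectors whose $\beta$-block has at most $2m$ nonzero entries, and $\|x\|_{\mathcal V}=\sup_{v\in\mathcal V}v^\top x$.

Let $F(x)=\mathbb P(Y-Q_t\le x\mid f,u)$ and $F_0(x)=\mathbb P(Y-Q_t\le x\mid f)$. Define the random functions
$$\Psi=F*\phi_h-t,\qquad\Psi_0=F_0*\phi_h-t.$$
Then $\mathbb E\{\psi_k(\theta)\mid f,u\}=\Psi(V_k)$. By Assumption 3, both functions satisfy
$$|\Psi(0)|\le Kh,\qquad\underline g(|x|+1)/2\le\Psi'(x)\le K.\tag{S.2}$$
We also use this consequence of the Cauchy–Schwarz inequality: if $\mathbb EW^4\le C(\mathbb EW^2)^2$, then for any event $\mathcal E$,
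$$\mathbb E(W^2\mathbb I_{\mathcal E})\ge\{1-\sqrt{C\,\mathbb P(\mathcal E^c)}\}\,\mathbb EW^2.\tag{S.3}$$

**Lemma 2.** *Let $\|\beta\|_0\le m$ and $\|\delta\|\le R$. Put $\mathrm{err}(\theta)=h+\bar\epsilon+r\|\beta\|+\omega\|\delta\|$. The following hold with constants that may depend on $R$ but not on $L$.*

*(i) $V_k=z^\top\delta+E_k$, where $E_k$ is a function of $(f,u^{(k)})$ and $\|E_k\|_{\psi_2}\le C\,\mathrm{err}(\theta)$.*

*(ii) $\|v^\top S(\theta)\|_{\psi_2}\le C$ for $v\in\mathcal V$.*

*(iii) There is a vector $\widetilde\mu$ with $\delta^\top\widetilde\mu\ge c_1\|\delta\|^2$, $\|\widetilde\mu\|\le C_1\|\delta\|$ and $\|\mu(\theta)-\widetilde\mu\|_{\mathcal V}\le C\,\mathrm{err}(\theta)$.*

*Proof.* Direct calculation gives
$$E_k=(\gamma-\widehat B^\top\beta)^\top(\widehat f^{(k)}-Hf)+\beta^\top(B-\widehat BH)f.$$
The rows of $B-\widehat BH$ have norm at most $C(\epsilon+h^2)$, so $\|(B-\widehat BH)^\top\beta\|\le C(r+h)\|\beta\|$. Moreover $\|B^\top\beta\|\le K+C\sqrt m\|\delta\|$, so $\|\gamma-\widehat B^\top\beta\|\le C(1+\sqrt m\|\delta\|)$. Since $\|\widehat f^{(k)}-Hf\|_{\psi_2}\le C(h+\bar\epsilon)$, part (i) follows.

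For $v\in\mathcal V$, the variable $v^\top S$ is a sum of three terms. Each is a bounded $\psi_k$ times a linear form in $(1,\widehat f^{(1)})$, $\widehat u^{(1)}$ or $\widehat u^{(2)}$. By (S.1), each form differs from the corresponding form in $z$ by at most $C\omega$ in $\psi_2$ norm. This proves (ii).

Take $\widetilde\mu=\mathbb E[\{\Psi(z^\top\delta)-\Psi(0)\}z]$. In $v^\top\mu(\theta)$, replacing the three forms by those in $z$ costs at most $C\omega\max_k\|\Psi(V_k)\|_{L_2}$. Replacing $\Psi(V_k)$ by $\Psi(z^\top\delta)-\Psi(0)$ then costs at most $C(h+\max_k\|E_k\|_{L_2})$. By (S.2) and (i), both are at most $C\,\mathrm{err}(\theta)$.

Finally, (S.2) gives $\|\widetilde\mu\|\le C_1\|\delta\|$ and
$$\delta^\top\widetilde\mu\ge\tfrac12\underline g(A+1)\,\mathbb E\{(z^\top\delta)^2\mathbb I(|z^\top\delta|\le A)\}.$$
For $A$ large in terms of $R$, (S.3) bounds this below by $c_1\|\delta\|^2$. ∎

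The next lemma is where the set of levels enters.

**Lemma 3.** *Let $V$ be a function of $(f,u)$ with $\|V\|_{\psi_2}\le A(h+b)$, where $A\ge1$ and $b\ge0$. Then*
$$\|\Psi(V)-\Psi_0(V)\|_{L_2}\le C_A\{\kappa_t(\sqrt2AKh)+b\}.$$

*Proof.* By (S.2), replacing $V$ with $Vh/(h+b)$ costs at most $CAb$. So assume $b=0$.

For $\tau\in\mathcal T$, the difference $x_\tau=Q_\tau-Q_t$ depends only on $f$. Hence $F(x_\tau)=F_0(x_\tau)=\tau$. We claim that
$$|F(x)-F_0(x)|\le\frac{K}{\underline g(2)}\operatorname{dist}(F_0(x),\mathcal T)\qquad(|x|\le1).\tag{S.4}$$
Let $\tau\in\mathcal T$ be nearest to $F_0(x)$. If $|x_\tau|\le2$, the left side is at most $K|x-x_\tau|$ and the distance is at least $\underline g(2)|x-x_\tau|$. Otherwise the distance is at least $\underline g(2)$ and the left side is at most one. This proves (S.4).

Since $(x-V)^2\ge x^2/2-V^2$ and $A\ge1$,
$$|\Psi(V)-\Psi_0(V)|\le\exp\Big(\frac{V^2}{2A^2h^2}\Big)\cdot\frac1h\int|F(x)-F_0(x)|\exp\Big(-\frac{x^2}{4A^2h^2}\Big)dx.$$
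The first factor has $L_2$ norm at most $\sqrt2$. To bound the second, put $v=\sqrt2AKh$.

On $|x|\le1$, use (S.4) and substitute $y=F_0(x)-t$. Then $|y|\le K|x|$ and $dx\le dy/\underline g(1)$, so this range contributes at most $CA\kappa_t(v)$.

The range $|x|>1$ contributes at most $CA\,\mathbb P(v|\xi|>K)$. This is at most $CA\kappa_t(v)$, because $K\ge2$ and $\operatorname{dist}(t+y,\mathcal T)\ge1$ for $|y|\ge2$. ∎

**Lemma 4.** *Fix $A$, and let $\|\beta\|_0\le m$, $\|\delta\|\le Ah$ and $r\le h$. Put $\delta_\beta=\beta-\beta^*$. There is $\widetilde\mu_\beta$ with $\delta_\beta^\top\widetilde\mu_\beta\ge c_1\|\delta_\beta\|^2$, $\|\widetilde\mu_\beta\|\le C_1\|\delta_\beta\|$ and*
$$\|\mu_\beta(\theta)-\widetilde\mu_\beta\|_{\mathcal V}\le C_A\{\kappa_t(C_Ah)+r+\omega\|\delta_\beta\|\}.$$
*Here $c_1,C_1$ do not depend on $A$ or $L$.*

*Proof.* Fix $k$, and let $\delta_k$ be the $\mathcal G_k$-block of $\delta_\beta$. By Lemma 2(i),
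$$V_{k'}=U+\delta_k^\top u^{(k)},$$
where $U$ is a function of $(f,u^{(k')})$. Both $U$ and $V_{k'}$ have $\psi_2$ norm at most $C_Ah$. Write
$$\Psi(V_{k'})=(\Psi-\Psi_0)(V_{k'})+\Psi_0(U)+\Gamma,\qquad\Gamma=\Psi_0(U+\delta_k^\top u^{(k)})-\Psi_0(U).$$
Multiply by $v^\top\widehat u^{(k)}$, for a $2m$-sparse unit vector $v$, and take expectations.

By Lemma 3 and (2), the first term contributes at most $C_A\kappa_t(C_Ah)$. By Assumption 1(c), $\Psi_0(U)$ is orthogonal to $u^{(k)}$ and $\eta_k$. So by (S.1) the second term contributes at most $C\|\sum_jv_j\zeta_j\|\le Cr$. Since $|\Gamma|\le K|\delta_k^\top u^{(k)}|$, the third contributes $v^\top\mathbb E(\Gamma u^{(k)})+O(\omega\|\delta_k\|)$.

Let $\widetilde\mu_\beta$ have blocks $\mathbb E(\Gamma u^{(k)})$. Their norms are at most $C_1\|\delta_k\|$, and
$$\delta_k^\top\mathbb E(\Gamma u^{(k)})\ge\tfrac12\underline g(3)\,\mathbb E\big\{(\delta_k^\top u^{(k)})^2\,\mathbb I(|U|\le1,\ |\delta_k^\top u^{(k)}|\le1)\big\}.$$
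The event has probability tending to one, so (S.3) finishes the proof. ∎

**Proof of Theorem 1.** Fix a constant $R\ge\|\theta^*\|$, and take $c_1,C_1$ valid for both Lemmas 2 and 4.

*Step I: One iteration.* Let $x$ be the vector before thresholding. Let $\mathcal I$ consist of the retained coordinates and the support of $\beta^*$. Passing from $x_{\mathcal I}$ to $\mathrm{HT}(x)$ deletes at most $s$ entries. Each is no larger in absolute value than any retained entry of the $\beta$-block, and at least $m-s$ of those lie outside the support of $\beta^*$. Hence
$$\|\mathrm{HT}(x)-\theta^*\|\le\{1+(L-1)^{-1/2}\}\,\|(x-\theta^*)_{\mathcal I}\|.$$
With $\nu=c_1/C_1^2$ we have $\|\delta-\nu\widetilde\mu\|\le(1-\nu c_1)^{1/2}\|\delta\|$. Choose $L$ and $\varrho$ with
$$\{1+(L-1)^{-1/2}\}(1-\nu c_1)^{1/2}<\varrho<1.$$
Both inequalities also hold for the $\beta$-block alone, with $\widetilde\mu_\beta$ in place of $\widetilde\mu$.

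Put $x_\ell=r(N-\ell+1)^{3/2}$ for $0\le\ell\le N$, so that $x_0\to0$. Suppose $\|\theta^{\ell-1}-\theta^*\|\le R$. Batch $\ell$ is independent of $\theta^{\ell-1}$. Lemma 2(ii), a $1/2$-net on each support, and the sub-Gaussian tail bound give
$$\|\bar S_\ell(\theta^{\ell-1})-\mu(\theta^{\ell-1})\|_{\mathcal V}\le C\sqrt{(m\log d+N-\ell)/n_\ell}\le Cx_\ell,$$
except with probability $d^{-1}e^{-(N-\ell)}$. These probabilities sum to at most $2/d$.

*Step II: The whole parameter.* Let $e_\ell=\|\theta^\ell-\theta^*\|$. Since $\omega\to0$, Step I and Lemma 2(iii) give
$$e_\ell\le\varrho e_{\ell-1}+C(h+x_\ell).$$
By induction, $e_\ell\le R$ for all $\ell$. Using $x_i\le x_\ell(1+\ell-i)^{3/2}$ for $i\le\ell$, we obtain
$$e_\ell\le C(h+y_\ell),\qquad y_\ell=\varrho^\ell+x_\ell.$$
The sequence $y_\ell$ decreases, $y_{\ell-1}\le Cy_\ell$, and $r\le y_N\le2r$. If $y_N>h$, then $e_N\le Cr$ and we are done.

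*Step III: The idiosyncratic coefficient.* Otherwise let $\ell_0\ge1$ be the first index with $y_{\ell_0}\le h$. Then $h\le Cy_{\ell_0}$ and $r\le h$, and $e_\ell\le Ah$ for all $\ell\ge\ell_0$ and a constant $A$. Thus Lemma 4 applies from $\ell_0$ onward.

Choose $C_0\ge C_A$, which does not depend on $t$. By (2) and Step I,
$$\|\beta^\ell-\beta^*\|\le\varrho\|\beta^{\ell-1}-\beta^*\|+C(\kappa_++x_\ell)\qquad(\ell>\ell_0).$$
Since $\|\beta^{\ell_0}-\beta^*\|\le Cy_{\ell_0}$, iteration gives
$$\|\widehat\beta-\beta^*\|\le C\varrho^N+C\sum_{\ell=\ell_0}^N\varrho^{N-\ell}(\kappa_++x_\ell)\le C(r+\kappa_+).\qquad∎$$

## S2 Proof of Theorem 2 and Corollary 1

We use the following design. Let $f\sim N(0,I_M)$ and $d_0=\lfloor d/(6M)\rfloor$. In each group, give each of the $M$ coordinate vectors as a loading to $d_0$ series, with standard normal $u_j$. The remaining series, at least $2d/3$ of them, are *unloaded*: their loadings are zero and $u_j$ is uniform on $[-\sqrt3,\sqrt3]$. All these variables are independent, so Assumption 1 holds. The error
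$$\eta=f_1-\mathbb E(f_1\mid X)$$
is independent of $X$ and is $N(0,\sigma^2)$, where $\sigma^2=1/(1+2d_0)$. Thus $h\le\sigma\le Ch\le1$.

Let $G$ be the logistic distribution function and $p=G(1-G)$ its density. We have $|p'|,|p''|\le p$, and hence $e^{-|y|}\le p(x+y)/p(x)\le e^{|y|}$. Put
$$D(x)=\operatorname{dist}(x,G^{-1}(\mathcal T)),\qquad v=\sigma/\sqrt2,\qquad k_0=\inf_y\mathbb ED(y+v\xi).$$
Since $G^{-1}(\mathcal T)\subset[-a_0,a_0]$ with $a_0=\log(1/\tau_0)$,
$$\mathbb P(v\xi>a_0+1)\le k_0\le v.\tag{S.5}$$
Finally, set $\Lambda=\{1+\log(v/k_0)\}^{1/2}$ and $\lambda=v/\Lambda$.

**Lemma 5.** *(i) For a small constant $c_0$, we have $k_0\ge c\,\kappa(\mathcal T,c_0h)$.*

*(ii) For every $y$, $\mathbb E\min\{D(y+v\xi),\lambda\}\ge ck_0$.*

*Proof.* (i) Put $v_0=c_0h$ and fix $y$. If $D(y)\ge v$, then $\mathbb ED(y+v\xi)\ge cv\ge c\kappa(\mathcal T,v_0)$.

Otherwise choose $x_0\in G^{-1}(\mathcal T)$ within $v$ of $y$, and put $\tau=G(x_0)$. Then $\phi_v(x-y)\ge cv^{-1}\exp\{-(x-x_0)^2/v^2\}$. Substitute $b=G(x)-\tau$ on the range $|b|\le\tau_0/2$. There $|x-x_0|\le4|b|/\tau_0$, $dx\ge db$ and $D(x)\ge\operatorname{dist}(\tau+b,\mathcal T)$. For small $c_0$ this gives
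$$\mathbb ED(y+v\xi)\ge c\,\mathbb E\{\operatorname{dist}(\tau+v_0\xi,\mathcal T)\,\mathbb I(v_0|\xi|\le\tau_0/2)\}.$$
The omitted part of $\kappa_\tau(v_0)$ is at most $\exp\{-\tau_0^2/(8v_0^2)\}$. By (S.5), this is at most $Ck_0$ when $c_0$ is small. So $\kappa(\mathcal T,v_0)\le C\,\mathbb ED(y+v\xi)$ in both cases. Take the infimum over $y$.

(ii) Translate and rescale so that $y=0$ and $v=1$. Then $\lambda=1/\Lambda$ and $k_0=e^{1-\Lambda^2}$. Call the expectation $I$. Let $x_1$ be a point nearest to zero with $D(x_1)\ge\lambda$, and put $b=|x_1|$. On the interval of length $\lambda/2$ running from $x_1$ toward zero, $D\ge\lambda/2$. Hence $I\ge c\lambda^2\phi_1(b)$.

If $b\le\Lambda$, then $I\ge c\Lambda^{-2}e^{-\Lambda^2/2}\ge ck_0$. If $b>\Lambda$, then $D(x)\le\lambda+(|x|-b)_+$, since $D$ is 1-Lipschitz. Therefore
$$k_0\le\mathbb ED(\xi)\le I+\mathbb E(|\xi|-b)_+\le I+2\phi_1(b)/b^2\le CI.\qquad∎$$

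The next lemma moves probability only within the gaps of $\mathcal T$, in a way that depends on $\eta$. After averaging over $\eta$, the result is an exact translation.

**Lemma 6.** *For each real $b$ with $|b|\le ck_0$ there is a jointly continuous function $G_b(x,\eta)$ of $(b,x,\eta)$ such that:*

*(i) $G_b(\cdot,\eta)$ is a distribution function with density between $p/2$ and $3p/2$;*

*(ii) $G_b(G^{-1}(\tau),\eta)=\tau$ for all $\tau\in\mathcal T$;*

*(iii) $\mathbb EG_b(y-\eta,\eta)=\mathbb EG(y-b-\eta)$ for all $y$.*

*Proof.* Define
$$w(x)=\min\{D(x),\lambda\}\,p(x),\qquad\bar w(y)=\mathbb Ew(y-\eta),\qquad\Omega(y)=\mathbb E\{G(y-b-\eta)-G(y-\eta)\},$$
and
$$G_b(x,\eta)=G(x)+w(x)\,\frac{\Omega(x+\eta)}{\bar w(x+\eta)}.$$
Part (ii) holds because $w$ vanishes on $G^{-1}(\mathcal T)$. Part (iii) follows by substituting $x=y-\eta$.

For (i), note that $e^{-|x|}\phi_\sigma(x)\ge c\phi_v(x)$. Lemma 5(ii) then gives
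$$\bar w(y)\ge ck_0\,p(y).\tag{S.6}$$
Next, $\bar w'(y)=-\sigma^{-2}\mathbb E\{\eta\,w(y-\eta)\}$. Splitting at $|\eta|=2\Lambda\sigma$ gives
$$|\bar w'(y)|\le\frac{2\Lambda}{\sigma}\bar w(y)+p(y)\,\mathbb E\{|\xi|e^{|\xi|}\mathbb I(|\xi|>2\Lambda)\}.$$
The last expectation is at most $Ce^{-\Lambda^2}\le Ck_0/v$. By (S.6), $|\bar w'|\le C\bar w/\lambda$.

Also $|\Omega|+|\Omega'|\le C|b|p$. It follows that
$$|\Omega/\bar w|\le C|b|/k_0,\qquad|(\Omega/\bar w)'|\le C|b|/(k_0\lambda).$$
Since $w\le\lambda p$ and $|w'|\le2p$ almost everywhere,
$$|\partial_xG_b(x,\eta)-p(x)|\le C|b|\,p(x)/k_0\le p(x)/2.$$
The perturbation vanishes as $|x|\to\infty$, which proves (i). ∎

**Proof of Theorem 2.** (a) Take an unloaded index $j$, so that $u_j=X_j$. By Lemma 5(i), Lemma 6 applies with $b=\rho X_j$. Define the null model by $Y=f_1+\varepsilon'$, where
$$\mathbb P(\varepsilon'\le x\mid f,u)=G_{\rho X_j}(x,\eta).$$
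By Lemma 6(i) and (ii), this model lies in $\mathcal P_0$, with $a^*(\tau)=G^{-1}(\tau)$. By Lemma 6(iii),
$$\mathbb P\{Y-\mathbb E(f_1\mid X)\le y\mid X\}=\int G(y-\rho X_j-x)\,\phi_\sigma(x)\,dx.$$
The model $Y=f_1+\rho u_j+\varepsilon$ lies in $\mathcal P$ and has the same conditional distribution.

(b) By (a), every estimator has error at least $c\kappa_-/2$ with probability at least $1/2$ under one of two models.

For the other term, consider $Y=f_1+u^\top\beta+\varepsilon$, and reveal $f$. Form $s$ blocks of $d_1\ge\sqrt d/2$ unloaded indices. Let $\beta$ have one entry equal to $c\epsilon$ in each block. Greedy selection gives at least $(d_1/4)^{s/2}$ such vectors, any two differing in at least $s/2$ blocks. Their distances are at least $c\epsilon\sqrt s$.

Since $|(\log p)''|\le1/2$, the Kullback–Leibler divergences are at most $n\|\beta-\beta'\|^2/4\le c^2s\log d/2$. For small $c$, Fano's inequality gives error at least $c\epsilon\sqrt s/2$ with probability at least $1/2$. The larger of the two bounds is at least half their sum. ∎

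**Proof of Corollary 1.** Let $v\asymp h$. If $\mathcal T$ has at most $J$ points, its $v/(2J)$-neighborhood has probability at most $1/2$ under $N(t,v^2)$. So $v/(4J)\le\kappa(\mathcal T,v)\le v$. This gives the first row and the lower bound in the third.

For the upper bound in the third row, we may take $J$ odd. Use the points $1/2+2v\Phi^{-1}\{i/(J+1)\}$, $1\le i\le J$. They lie in $[\tau_0,1-\tau_0]$ since $\log J=o(d)$. The distance from $1/2+vx$ to this set is at most $v/\{(J+1)\phi_2(x)\}$, and $\mathbb E\{1/\phi_2(\xi)\}<\infty$.

For the equally spaced grid, the $x$-neighborhood has probability at most $Cx(J+1/v)$, which gives the lower bound. A central grid point gives $\kappa\le C/J+e^{-c/v^2}$, with constants depending on the interval, and always $\kappa\le v$.

For an interval, symmetry and convexity show that the midpoint is optimal. So $\kappa=\mathbb E(v|\xi|-\Delta)_+$, which lies between $cve^{-\Delta^2/v^2}$ and $ve^{-\Delta^2/(2v^2)}$. The thresholds follow from Theorems 1 and 2. ∎

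**Proof of Remark 3.2.** For $\mathcal T=\{G(x_0)\}$, put $\chi=\mathbb I(|\eta|\le\sigma)$ and replace the perturbation in Lemma 6 by
$$\chi\,\Omega(x+\eta)\sin(x-x_0)\Big\{\frac{\sin(x+\eta-x_0)}{\mathbb E(\chi\cos\eta)}-\frac{\operatorname{sign}(\eta)\cos(x+\eta-x_0)}{\mathbb E(\chi|\sin\eta|)}\Big\}.$$
It vanishes at $x_0$. At $x=y-\eta$ its mean is $\Omega(y)\{\sin^2(y-x_0)+\cos^2(y-x_0)\}=\Omega(y)$. Its first two $x$-derivatives are bounded by $C|b|p(x)/\sigma$. So $|b|\le ch$ gives a Lipschitz density.

For a fixed interval, take $w=\chi_0p$, where $\chi_0$ is a smooth $[0,1]$-valued function that is zero on $[-a_0,a_0]$ and one outside $[-a_0-1,a_0+1]$. Then $\bar w\ge e^{-Cd}p$ and $|\bar w'|+|\bar w''|\le Cp$. So $|b|\le e^{-C'd}$ gives a Lipschitz density. ∎

## S3 Proof of Theorem 3

Here we apply Lemmas 2 and 4 with $m=s$.

**Lemma 7.** *The population version of the criterion defining $(\widehat a,\widehat\gamma)$ has a bounded minimizer $\vartheta^\circ$. With $\theta^\circ=(\vartheta^\circ,0)$:*

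*(i) $\|\widehat\theta_0-\theta^\circ\|=O_{\mathbb P}(n^{-1/2})$;*

*(ii) under $H_0$, $\|\theta^\circ-\theta^*\|\le C(h+\bar\epsilon)$;*

*(iii) in general, $\|\beta^*\|\le C\{\sqrt s\|\mu_\beta(\theta^\circ)\|_\infty+\sqrt s\,\epsilon+\kappa_+\}$.*

*Proof.* Put $x=(1,\widehat f^{(1)})$ and $\mathcal L(\vartheta)=\mathbb E\{\ell_h(Y-x^\top\vartheta)-\ell_h(Y)\}$. This function is convex, with gradient $\mathbb E\{\Psi(x^\top\vartheta-Q_t)x\}$. By (S.2), $y\Psi(y)\ge c|y|-C$. Since $|\Psi|\le1$ and $\mathbb E|Q_t|\le C$,
$$\vartheta^\top\nabla\mathcal L(\vartheta)\ge c\,\mathbb E|x^\top\vartheta|-C\ge c\|\vartheta\|-C.$$
So $\vartheta^\circ$ exists and is bounded. By (S.2) and (S.3), the Hessian is at least $cI$ on the unit ball about $\vartheta^\circ$.

The loss is 1-Lipschitz. By symmetrization and contraction [18], the centered empirical increments from $\vartheta^\circ$ over a ball of radius $b\le1$ have expected supremum at most $Cb/\sqrt n$. Convexity and Markov's inequality give $\mathbb P(\|\widehat\theta_0-\theta^\circ\|>b)\le C/(b\sqrt n)$, proving (i).

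Let $\delta=\theta^\circ-\theta^*$. The first block of $\mu(\theta^\circ)$ is $\nabla\mathcal L(\vartheta^\circ)=0$. Lemma 2(iii) therefore gives
$$-\beta^{*\top}\mu_\beta(\theta^\circ)=\delta^\top\mu(\theta^\circ)\ge c\|\delta\|^2-C(h+\bar\epsilon)\|\delta\|.$$
This proves (ii). Put $b=\sqrt s\,\{\|\mu_\beta(\theta^\circ)\|_\infty+\epsilon\}$. The same inequality gives $\|\beta^*\|\le\|\delta\|\le C(b+h)$, so (iii) holds if $b\ge h$. If $b<h$, Lemma 4 applies and gives
$$b\|\beta^*\|\ge-\beta^{*\top}\mu_\beta(\theta^\circ)\ge c\|\beta^*\|^2-C(\kappa_++b)\|\beta^*\|.$$
This proves (iii). ∎

We use the following results of Chernozhukov, Chetverikov and Kato [17, Proposition 2.1, Corollary 4.2 and Lemma A.1]. Let $S_i\in\mathbb R^d$ be i.i.d., with coordinates of bounded $\psi_2$ norm and variance at least $c$. Let $Z\sim N(0,\operatorname{Cov}S_1)$, and suppose $\log^7(dn_1)/n_1\to0$. Then:

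- The law of $\sqrt{n_1}(\bar S-\mathbb ES_1)$ differs from that of $Z$ by $o(1)$, uniformly over rectangles.
- The same holds in probability for the conditional law of $n_1^{-1/2}\sum_i\xi_i(S_i-\bar S)$.
- For $b>0$, $\sup_x\mathbb P(x<\|Z\|_\infty\le x+b)\le Cb\sqrt{\log d}$.

**Proof of Theorem 3.** Condition on all observations except the last $n_1$.

*Step I: The mean under $H_0$.* By Lemmas 7 and 2(i), with probability tending to one, $\|V_k\|_{\psi_2}\le C(h+\bar\epsilon)$ at $\widehat\theta_0$. Moreover $V_k$ is a function of $(f,u^{(k)})$. For $j\in\mathcal G_k$, (S.1) and Assumption 1(c) give
$$\mathbb ES_{ij}=\underbrace{\mathbb E\{(\Psi-\Psi_0)(V_{k'})(u_j-\widehat b_j^\top\eta_k)\}}_{\mu_j'}+\underbrace{\zeta_j^\top\mathbb E\{\Psi(V_{k'})f\}}_{\mu_j''}.$$
The vector $(I-\widehat B_kW_k^\top)u^{(k)}$ has covariance of bounded operator norm. So Lemma 3 bounds the *Euclidean* norm of $\mu'$, and (S.2) bounds $\mu''$:
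$$\|\mu'\|\le C(\kappa_++\bar\epsilon),\qquad\|\mu''\|_\infty\le C\epsilon(h+\bar\epsilon).\tag{S.7}$$
Under the condition in (a), $\sqrt n\|\mu'\|=o(\sqrt{\log d})$ and $\sqrt n\|\mu''\|_\infty=o(1/\sqrt{\log d})$.

*Step II: Variances.* Given $(f,u)$, each of the events $Y-Q_t\le-2$ and $Y-Q_t\ge2$ has probability at least $\underline g(3)$. Hence $\operatorname{Var}(\psi_{k'}\mid f,u)\ge c$ on $\{|V_{k'}|\le1\}$. By (S.1) and (S.3),
$$\operatorname{Var}(S_{ij})\ge c,\qquad\operatorname{Var}(S_{ij}-S_{il})\ge c\quad(j\ne l\text{ in the same group}).$$
So the results of [17] apply. Sudakov's minoration and Gaussian concentration [18] also give $\|Z\|_\infty\ge c\sqrt{\log d}$ with probability tending to one.

*Step III: Size.* Let $\mathcal I=\{j:\sqrt{n_1}|\mu_j'|>1/\log d\}$. By Step I, $|\mathcal I|\le\log^3d$. Therefore
$$\max_{j\in\mathcal I}\big(|Z_j|+\sqrt{n_1}|\mathbb ES_{1j}|\big)=o_{\mathbb P}(\sqrt{\log d}).$$
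Outside $\mathcal I$, the shift $\sqrt{n_1}\mathbb ES_{1j}$ is uniformly $o(1/\sqrt{\log d})$. By Step II, with probability tending to one, both $\|Z\|_\infty$ and $\|Z+\sqrt{n_1}\mathbb ES_1\|_\infty$ are attained outside $\mathcal I$. They then differ by $o(1/\sqrt{\log d})$.

The three results of [17] now show that the distribution functions of $T_n$ and of its bootstrap version are both uniformly within $o_{\mathbb P}(1)$ of that of $\|Z\|_\infty$. The latter is continuous, so (a) follows.

*Step IV: Power.* Under any model in $\mathcal P$, (S.2) and Lemma 7(i) give $\|\mu_\beta(\widehat\theta_0)-\mu_\beta(\theta^\circ)\|_\infty=O_{\mathbb P}(n^{-1/2})$. By Lemma 2(ii) and union bounds, with probability tending to one, the sample second moments of the scores are bounded and
$$\|\bar S-\mu_\beta(\theta^\circ)\|_\infty\le C\epsilon,\qquad\widehat c_\alpha\le C\sqrt{\log d}.$$
Lemma 7(iii) now gives (b) and the power assertion in (c). Under $H_0$, (S.7) gives $\|\bar S\|_\infty\le C(\epsilon+\kappa_+)$ with probability tending to one. This is the size assertion in (c).

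*Step V: Impossibility.* If $\kappa_-\ge\epsilon$, use Theorem 2(a). Otherwise take the design of Section S2, reveal $f$, and put $\rho=c\epsilon$. For each unloaded $j$, let $\mathcal R_j$ be the sample likelihood ratio of $Y=f_1+\rho u_j+\varepsilon$ against $Y=f_1+\varepsilon$. Under the null,
$$\mathbb E\mathcal R_j^2\le(1+C\rho^2)^n\le d^{Cc^2}.$$
Since $u_j$ is centered and bounded, the average of $p(\varepsilon-\rho u_j)/p(\varepsilon)$ over $u_j$ is $1+O(\rho^2)$ uniformly in $\varepsilon$, and it has mean one. Hence $\mathbb E\mathcal R_j\mathcal R_l\le(1+C\rho^4)^n\to1$ for $j\ne l$.

For small $c$, the average of the $\mathcal R_j$ therefore tends to one in $L_2$. The mixture of these alternatives approaches the null in total variation, which completes (c). ∎
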